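# Random sampling for nonconvex outlier penalties: an approximation scheme for sums of quasiconvex losses in low dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random sampling technique suits problems with few variables and many constraints, but a classifier that tolerates outliers has one slack variable for each example. We replace these variables by independent random constants. This gives a randomized $(1+\epsilon)$-approximation algorithm for minimizing any sum of nonnegative functions on $\mathbb{R}^d$ with closed convex sublevel sets, provided that the optimum is positive and finite. Apart from a doubly logarithmic search for the scale of the optimum, the algorithm solves $d^{O(1)}(1+1/\epsilon)^d$ convex programs in $d$ variables, however many terms the sum has. For every $d\ge2$ and $\epsilon>0$, this number is optimal up to the factor $d^{O(1)}$ among algorithms that see the functions only through such programs and through evaluations. The scheme applies to maximal-margin classification with nonconvex penalties, to minimizing the number of misclassified examples, to robust regression, and to training a single neuron with a continuous monotone activation.

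## 1. Preliminaries: Outlier Penalties and the Sampling Lemma

Let $x_1,\dots,x_m\in\mathbb{R}^n$ be examples with labels $y_i\in\{1,-1\}$. If they are separable, the support vector machine (SVM) of Cortes and Vapnik [CV95] is defined by the following problem.

**Hard Margin (P1)**
$$\text{min. }\ \tfrac12\|w\|^2\qquad\text{s.t. }\ y_i(w\cdot x_i-\theta)\ge1\quad(1\le i\le m).$$

There are only $n+1$ variables, so Clarkson's sampling algorithm [Cla95] is effective when $m$ is much larger than $n$. To allow outliers, fix a *penalty* $p:[0,\infty)\to[0,\infty]$ that is nondecreasing and left-continuous, with $p(0)=0$.

**Penalized Margin (P2)**
$$\text{min. }\ \tfrac12\|w\|^2+\sum_i p(\xi_i)\qquad\text{s.t. }\ y_i(w\cdot x_i-\theta)\ge1-\xi_i,\quad \xi_i\ge0.$$

Balcázar, Dai, and Watanabe [BDW] asked how the sampling technique can cope with the $m$ new variables, and how it can be used to find the outliers. For the linear penalty, they eliminated the slacks by passing to averages of examples. Their analysis rests on a hypothesis; a bound without it appears in [BDTW08].

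With the linear penalty the problem is convex, but a single distant example can dominate the solution. The original aim in [CV95] was to count the errors, which corresponds to the *counting penalty*, $p(\xi)=1$ for $\xi>0$. Other robust choices are $\min(\xi,1)$ and $\xi^\sigma$ with $0<\sigma<1$. These nonconvex cases are our subject, and we treat them within a more general problem.

Call $f:\mathbb{R}^d\to[0,\infty]$ a *loss* if $\{u:f(u)\le t\}$ is closed and convex for every finite $t\ge0$. In other words, a loss is nonnegative, lower semicontinuous, and quasiconvex. It need not be bounded or continuous. Let $f_1,\dots,f_m$ be losses, and let $g:\mathbb{R}^d\to[0,\infty)$ be convex.

**Sum of Losses (P3)**
$$\text{min. }\ J(u)=g(u)+F(u),\qquad\text{where }F(u)=\sum_i f_i(u).$$

We write $\mathrm{OPT}=\inf J$. The problem (P2) is the case $d=n+1$, $u=(w,\theta)$, $g=\|w\|^2/2$, and $f_i=p((1-y_i(w\cdot x_i-\theta))_+)$, where $a_+=\max(a,0)$. A sum of losses can have many local minima. The problem becomes convex, however, once every loss is given a fixed *allowance* $t_i\in[0,\infty)$.

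**Fixed Allowances (P4)**
$$\text{min. }\ g(u)\qquad\text{s.t. }\ f_i(u)\le t_i\quad(1\le i\le m).$$

Let $K(t)$ be the feasible set of (P4). We assume throughout that $g$ attains its minimum on every nonempty $K(t)$. This holds when $g=0$, and it holds for (P2). We denote by $\mathrm{sol}(t)$ the minimizer of least Euclidean norm. For the SVM, (P4) is just (P1) with some right-hand sides lowered and some constraints dropped. By a *call* we mean computing $\mathrm{sol}(t)$ and evaluating $g$ and the losses there, or finding that $K(t)=\emptyset$. We work with exact real arithmetic and exact exponential random variables.

Our main result (Theorem 3.3) is that, if $0<\mathrm{OPT}<\infty$, then a $(1+\epsilon)$-approximate solution of (P3) is found with probability at least $3/4$ by an expected number of
$$O\!\left(d^{3/2}\log(d+1)\,(1+1/\epsilon)^d+\log(2+|\log\mathrm{OPT}|)\right)\tag{1}$$
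calls. Theorem 3.4 shows that $\Omega((1+1/\epsilon)^d)$ queries are necessary when $d\ge2$, $m$ is large, and the losses are accessible only by calls and evaluations.

Earlier work concerns mainly the counting penalty. When the dimension is part of the input, approximating the least number of errors within any constant factor is NP-hard [ABSS97]. In fixed dimension, Matoušek [Mat95] solves problems with $k$ violated constraints exactly in time $m\,k^{d+O(1)}$. For linear programs, Aronov and Har-Peled [AH08] allow $(1+\epsilon)k$ violations and obtain time $m(\epsilon^{-2}\log m)^{d+O(1)}$, with better bounds for $d\le3$. Our bound replaces the base $\epsilon^{-2}\log m$ by $1+1/\epsilon$. The weaker goal of additive error $\epsilon m$ is studied in [MP21, MOP26], and Ding and Xu [DX15] treat high dimensions by approximating the margin as well. Other nonconvex losses have been studied individually; see [CWW19] for the Tukey loss and [FHN22] for the hardness of exact ReLU training. We know of no earlier approximation scheme for (P3) in general.

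Several ingredients of our method are known. Sampling repeatedly until no outlier is drawn goes back to [Pra62, FB81, KL93]. Exponential variables have been used to turn sums into maxima, for example in [WZ13]. The distribution of the number of violators of a sample was studied by Gärtner and Welzl [GW01] and by Campi and Garatti [CG08], and Calafiore [Cal17] used its lower tail in repeated trials for feasible problems.

We recall the Sampling Lemma of [GW01] in the form that we need.

**Lemma 1.1.**

(a) Let $h:\mathbb{R}^d\to\mathbb{R}$ be strongly convex, and let $C_1,\dots,C_r$ be closed convex sets with a common point. Then some subfamily of at most $d$ sets gives the same minimum of $h$ over its intersection.

(b) Let $C_1,\dots,C_{r+1}$ be independent, identically distributed closed convex sets in $\mathbb{R}^d$. The probability that $C_1\cap\dots\cap C_r$ is nonempty and its point of least norm lies outside $C_{r+1}$ is at most $(d+1)/(r+1)$.

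**Proof.** (a) Let $\phi$ be the minimum. The sets $C_i$ and the convex set $\{h<\phi\}$ have no common point. By Helly's theorem, at most $d+1$ of them already have none, and $\{h<\phi\}$ must be among these.

(b) Call $j$ *extreme* if the sets other than $C_j$ intersect and their common point of least norm is outside $C_j$. By Helly's theorem or by (a), some subfamily of at most $d+1$ sets either has empty intersection or has the same point of least norm as the whole family. No index outside this subfamily is extreme. By symmetry, all $r+1$ indices are extreme with the same probability. □

## 2. Random Allowances and a Sampling Lemma with Outliers

A *trial at rate* $\lambda>0$ draws $t_1,\dots,t_m$ independently with $\Pr[t_i\ge a]=e^{-\lambda a}$ and then solves (P4). Every fixed point $u$ satisfies
$$\Pr[u\in K(t)]=e^{-\lambda F(u)}.\tag{2}$$
For the counting penalty, a trial keeps each example with probability $1-e^{-\lambda}$ and solves (P1) on the examples kept.

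Let us first see why a bound on the expected number of violators is not enough. Suppose that there are $k$ outliers. To expect only $\epsilon k$ further violators, we need $\lambda$ to be about $d/(\epsilon k)$. The sample then avoids the outliers with probability about $e^{-d/\epsilon}$. It is much better to take a smaller sample and wait until it happens to be unusually good. We therefore need a lower bound on the probability of a very small total loss.

Let $\Gamma_d$ denote a sum of $d$ independent exponential variables of mean 1. The next lemma is a counterpart, for allowances, of the theorem of Campi and Garatti [CG08]. The plan of its proof is theirs (see also [GW01]): remove degeneracy, pad each basis to full size, and identify the resulting distribution.

**Lemma 2.1.** Suppose that all the losses vanish at some common point. Then, for a trial at rate $\lambda$ and every $z\ge0$,
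$$\Pr[F(\mathrm{sol}(t))\le z]\ \ge\ \Pr[\Gamma_d\le\lambda z].$$

**Proof.** *Step 1: a perturbed problem with a unique basis.* Fix $\kappa,\eta>0$, and put $h(u)=g(u)+\kappa\|u\|^2$. Draw $r_1,\dots,r_m$ uniformly from $(0,1)$, independently of each other and of $t$. Define
$$\tilde f_i(u)=\min\{f_i(v):\|v-u\|\le\eta r_i\}.$$
The minimum exists by lower semicontinuity. The set $C_i=\{f_i\le t_i\}$ is nonempty, closed, and convex, and
$$\tilde f_i(u)\le t_i\iff \mathrm{dist}(u,C_i)\le\eta r_i.\tag{3}$$

For $B\subseteq\{1,\dots,m\}$, let $u_B$ be the unique minimizer of $h$ under the constraints (3) with $i\in B$, and let $\phi(B)=h(u_B)$. Both depend only on the pairs $(t_i,r_i)$ with $i\in B$. Let $\tilde u$ be the minimizer under all the constraints.

Call $B$ *irredundant* if $\phi(B-\{i\})<\phi(B)$ for all $i\in B$. By Lemma 1.1(a), this implies $|B|\le d$. A *basis* is an inclusion-minimal $B$ with $\phi(B)=h(\tilde u)$. Since minimizers are unique,
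$$B\text{ is a basis}\iff B\text{ is irredundant and }t_i\ge\tilde f_i(u_B)\text{ for all }i\notin B,\tag{4}$$
and in that case $u_B=\tilde u$.

We claim that the basis is almost surely unique. Two distinct bases are incomparable, so it suffices to consider fixed sets $B,B'$ and an index $i\in B-B'$. Fix all the random variables except $r_i$. Then $\phi(B')$ and $\phi(B-\{i\})$ are constants. The constraint (3) is jointly convex in $(u,r_i)$, so $\phi(B)$ is a convex nonincreasing function of $r_i\in[0,\infty)$. It equals $\phi(B-\{i\})$ for large $r_i$, and hence it takes each larger value at most once. If $B$ and $B'$ are both bases, then $\phi(B)=\phi(B')>\phi(B-\{i\})$. This happens for at most one value of $r_i$, which proves the claim.

*Step 2: an exact distribution.* Draw further independent exponential variables $s_1,\dots,s_d$ of rate $\lambda$. For $|B|\le d$, put
$$Y_B=\sum_{i\in B}t_i+\sum_{i\notin B}\tilde f_i(u_B)+\sum_{j=1}^{d-|B|}s_j.$$
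Let $Y$ be $Y_B$ for the basis $B$. Then $Y$ is finite, and $Y\ge\sum_i\tilde f_i(\tilde u)$.

Fix $B$. The value $Y_B$ and the irredundance of $B$ are determined by $r$, by $t_B=(t_i)_{i\in B}$, and by $s=(s_1,\dots,s_{d-|B|})$. The $d$ variables $(t_B,s)$ have density
$$\lambda^d\exp\Big(-\lambda\sum_{i\in B}t_i-\lambda\sum_{j=1}^{d-|B|}s_j\Big).$$
Given these variables and $r$, the inequalities in (4) hold with probability $\exp(-\lambda\sum_{i\notin B}\tilde f_i(u_B))$. Exactly one $B$ is the basis, so for every Borel set $A\subseteq[0,\infty)$,
$$\Pr[Y\in A]=\sum_{|B|\le d}\int[B\text{ is irredundant}]\,[Y_B\in A]\ \lambda^de^{-\lambda Y_B}\,dr\,dt_B\,ds.$$
Here brackets denote indicators. We can write this as
$$\Pr[Y\in A]=\lambda^d\int_Ae^{-\lambda y}\,\nu(dy),$$
where the measure
$$\nu(A)=\sum_{|B|\le d}\int[B\text{ is irredundant}]\,[Y_B\in A]\,dr\,dt_B\,ds$$
does not depend on $\lambda$.

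Taking $A=[0,\infty)$ gives $\int e^{-\lambda y}\nu(dy)=\lambda^{-d}$, and this holds for every $\lambda>0$. Consequently $\mathrm{E}[e^{-aY}]=(\lambda/(\lambda+a))^d$ for all $a\ge0$. By the uniqueness of Laplace transforms, $\lambda Y$ is distributed as $\Gamma_d$. Therefore
$$\Pr\Big[\sum_i\tilde f_i(\tilde u)>z\Big]\le\Pr[\Gamma_d>\lambda z].\tag{5}$$

*Step 3: removing the perturbation.* Let $u_\kappa$ minimize $h$ on $K(t)$. Keep $t$ and $r$ fixed, and let $\eta\to0$ along a sequence. Since $h(\tilde u)\le h(u_\kappa)$, the points $\tilde u$ stay bounded. By (3), each of their limit points lies in $K(t)$, so it equals $u_\kappa$. Thus $\tilde u\to u_\kappa$.

Each $\tilde f_i(\tilde u)$ is a value of $f_i$ within distance $\eta$ of $\tilde u$. Lower semicontinuity gives $F(u_\kappa)\le\liminf\sum_i\tilde f_i(\tilde u)$. By (5) and Fatou's lemma,
$$\Pr[F(u_\kappa)>z]\le\Pr[\Gamma_d>\lambda z].$$

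Now put $u_0=\mathrm{sol}(t)$. We have $g(u_\kappa)\ge g(u_0)$ and $h(u_\kappa)\le h(u_0)$. Hence $\|u_\kappa\|\le\|u_0\|$ and $g(u_\kappa)\le g(u_0)+\kappa\|u_0\|^2$. As $\kappa\to0$, every limit point of $u_\kappa$ is thus a minimizer of $g$ on $K(t)$ of norm at most $\|u_0\|$, and so $u_\kappa\to u_0$. Lower semicontinuity and Fatou's lemma, used once more, finish the proof. □

(The optimal points above are Borel functions of the random data. For a strongly convex objective, the compactness argument of Step 3 shows that they are limits of the solutions for data rounded up to ever finer grids. The point $\mathrm{sol}(t)$ is in turn a limit of such points.)

Now we admit outliers. The key observation is that the exponential distribution has no memory. Once the allowances cover the losses of a reference point, what is left of them is a fresh trial for a problem without outliers.

**Theorem 2.2 (Sampling Lemma with outliers).** Let $u^*$ be any point with $F(u^*)<\infty$, and let $z\ge0$. With probability at least
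$$e^{-\lambda F(u^*)}\Pr[\Gamma_d\le\lambda z]\ \ge\ e^{-\lambda(F(u^*)+z)}\frac{(\lambda z)^d}{d!},\tag{6}$$
a trial at rate $\lambda$ is feasible and its solution $\hat u$ satisfies
$$g(\hat u)\le g(u^*)\qquad\text{and}\qquad\sum_i\big(f_i(\hat u)-f_i(u^*)\big)_+\le z.\tag{7}$$

**Proof.** Put $a_i=f_i(u^*)$, and condition on the event that $t_i\ge a_i$ for all $i$. By (2), this event has probability $e^{-\lambda F(u^*)}$. On it, $u^*$ is feasible, so $g(\hat u)\le g(u^*)$.

Under this conditioning, the differences $t_i'=t_i-a_i$ are independent exponential variables of rate $\lambda$. The functions $f_i'=(f_i-a_i)_+$ are losses that vanish at $u^*$, and $f_i'(u)\le t_i'$ is equivalent to $f_i(u)\le t_i$. Thus $\hat u$ is the solution of a trial for the losses $f_i'$, and Lemma 2.1 gives the first bound in (6). The second follows from $\Pr[\Gamma_d\le x]=\sum_{j\ge d}e^{-x}x^j/j!$. □

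**Remark.** The first bound in (6) is attained. Let $g=0$. For $j\le d$, let $f_j(u)=(-\ln u_j)_+$, with value $\infty$ when $u_j\le0$, and let $f_{d+1}$ be a finite constant. Take $u^*=(1,\dots,1)$. A feasible trial returns $\hat u_j=e^{-t_j}$, so the sum in (7) is $t_1+\dots+t_d$.

We next choose the rate. For $\epsilon>0$, define
$$\pi_0=\frac1{e^2\sqrt d}\left(\frac{\epsilon}{1+\epsilon}\right)^d.$$

**Corollary 2.3.** Let $0<b<\infty$ and $d\le(1+\epsilon)\lambda b\le d+1$. Consider one trial at rate $\lambda$.

(a) If $F(u^*)\le b$, then with probability at least $\pi_0$ the trial returns a point satisfying (7) with $z=\epsilon b$.

(b) If $b=\mathrm{OPT}$, then with probability at least $\pi_0$ it returns a point $\hat u$ with $J(\hat u)\le(1+\epsilon)\mathrm{OPT}$.

**Proof.** Put $\mu=(1+\epsilon)\lambda b$. In case (a), the right side of (6) is at least
$$\left(\frac\epsilon{1+\epsilon}\right)^d\frac{e^{-\mu}\mu^d}{d!}\ \ge\ \left(\frac\epsilon{1+\epsilon}\right)^d\frac{e^{-d-1}d^d}{d!}\ \ge\ \pi_0,$$
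because $d!\le e\,d^{d+1/2}e^{-d}$.

In case (b), take $u^*$ with $J(u^*)=b+\gamma$, where $0\le\gamma<\epsilon b$, and put $z=\epsilon b-\gamma$. Then (7) implies $J(\hat u)\le(1+\epsilon)b$. Since $g\ge0$, we have $\lambda(F(u^*)+z)\le\mu$. The probability in question is therefore at least $e^{-\mu}(\lambda(\epsilon b-\gamma))^d/d!$. As $\gamma$ can be taken arbitrarily small, the same estimate applies. □

**Remark (finding outliers).** Suppose that $u^*$ minimizes $F$, with $F(u^*)=b>0$. Then $F(\hat u)\ge F(u^*)$, so (7) with $z=\epsilon b$ implies $\sum_i|f_i(\hat u)-f_i(u^*)|\le2\epsilon b$. For the counting penalty, this means that any given smallest outlier set, of size $k$, is recovered up to $2\epsilon k$ examples with probability at least $\pi_0$. For sets that differ in more than $4\epsilon k$ examples, these events are disjoint. Hence a family of smallest outlier sets that differ pairwise by this much has at most $1/\pi_0$ members, whatever $m$ and $k$ are.

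## 3. A Random Sampling Approximation Algorithm

Throughout this section, let $N=\lceil16\sqrt d\,(1+1/\epsilon)^d\rceil$. An event of probability at least $\pi_0$ fails to occur in $N$ independent trials with probability at most
$$e^{-N\pi_0}\le e^{-16/e^2}<1/8.\tag{8}$$

We begin with the case where a budget for the total loss is given, such as a number of examples that may be discarded. Here nothing is lost in the objective $g$.

**Theorem 3.1.** Given $b>0$ and $\epsilon>0$, make $N$ trials at rate $d/((1+\epsilon)b)$. Among the solutions with $F\le(1+\epsilon)b$, return one with the least $g$. For every $u^*$ with $F(u^*)\le b$, this returns with probability at least $7/8$ a point $\hat u$ such that $F(\hat u)\le(1+\epsilon)b$ and $g(\hat u)\le g(u^*)$.

**Proof.** Combine Corollary 2.3(a) and (8). □

### Finding the Scale

To solve (P3) we need a rough estimate of OPT. Regard $g$ as one more loss $f_0$. Draw independent exponential variables $E_0,\dots,E_m$ of mean 1, and define
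$$C(\lambda)=\{u: f_i(u)\le E_i/\lambda\text{ for }0\le i\le m\}.$$
These sets shrink as $\lambda$ grows. One call decides whether $C(\lambda)$ is empty: solve (P4) with $t_i=E_i/\lambda$, and compare its value with $E_0/\lambda$.

**Lemma 3.2.** If $0<\mathrm{OPT}<\infty$, then
$$e^{-\lambda\mathrm{OPT}}\ \le\ \Pr[C(\lambda)\ne\emptyset]\ \le\ \frac{d+1}{\lambda\,\mathrm{OPT}}.$$

**Proof.** A fixed $u$ lies in $C(\lambda)$ with probability $e^{-\lambda J(u)}$, which gives the lower bound.

For the upper bound, note that the intersection of $r$ independent copies of $C(\lambda/r)$ is distributed as $C(\lambda)$. If this intersection is nonempty, a further independent copy misses its point of least norm with probability at least $1-e^{-\lambda\mathrm{OPT}/r}$. By Lemma 1.1(b),
$$\Pr[C(\lambda)\neq\emptyset]\,\big(1-e^{-\lambda\mathrm{OPT}/r}\big)\le\frac{d+1}{r+1}.$$
Multiply by $r$, and let $r\to\infty$. □

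The full algorithm is given in Figure 1.

```
procedure MinSumOfLosses(ε)
  draw E_0, ..., E_m;
  j* ← the largest integer j such that C(2^j) is nonempty;
      % Start at j = 0, use doubling steps, then bisect.
  b_0 ← 2^(-j*)/32;   b ← b_0;
  while b ≤ 512(d+1)·b_0 do
    repeat N times
      draw allowances t_1, ..., t_m at rate d/((1+ε)b);
      if K(t) is nonempty then record sol(t);
    b ← (1 + 1/d)·b;
  return a recorded point with the least J, if there is one;
end-procedure.
```

Figure 1: The Approximation Algorithm for (P3)

### Correctness and Number of Calls

**Theorem 3.3.** Let $\epsilon>0$ and $0<\mathrm{OPT}<\infty$. With probability at least $3/4$, MinSumOfLosses returns a point $\hat u$ with $J(\hat u)\le(1+\epsilon)\mathrm{OPT}$. Its expected number of calls is bounded by (1).

**Proof.** A point with finite $J$ almost surely belongs to $C(\lambda)$ for all small $\lambda$. On the other hand, $C(\lambda)$ is empty when $\lambda>\sum_iE_i/\mathrm{OPT}$. Hence $j^*$ exists almost surely.

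Put $X=2^{j^*}\mathrm{OPT}$, and let $c>0$. If $X<c$, then $C(2c/\mathrm{OPT})$ is empty. If $X\ge c$, then $C(c/\mathrm{OPT})$ is nonempty. So Lemma 3.2 gives
$$\Pr[X<c]\le2c\qquad\text{and}\qquad\Pr[X\ge c]\le(d+1)/c.\tag{9}$$
Thus, with probability at least $7/8$, we have $1/32\le X\le16(d+1)$; that is, $b_0\le\mathrm{OPT}\le512(d+1)b_0$.

In that case the loop reaches a value $b$ with $b\le\mathrm{OPT}<(1+1/d)b$. Its rate $\lambda$ satisfies $d\le(1+\epsilon)\lambda\,\mathrm{OPT}<d+1$. By Corollary 2.3(b) and (8), one of its $N$ trials yields a $(1+\epsilon)$-approximation with probability at least $7/8$. The total failure probability is at most $1/4$.

The loop runs through $O(d\log(d+1))$ values of $b$, with $N$ calls for each. The search for $j^*$ takes $O(\log(2+|j^*|))$ calls. By (9), $\mathrm{E}|\log X|=O(\log(d+1))$. By Jensen's inequality, the expected length of the search is therefore $O(\log(d+1+|\log\mathrm{OPT}|))$. Together these give (1). □

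A point with $J=0$, if there is one, is found by the single call $t=0$. Repeating the procedure and keeping the best point reduces the failure probability exponentially.

Large values of $\epsilon$ are also allowed. For $d\ge2$ and $\epsilon=d/\ln d$, we have $(1+1/\epsilon)^d\le d$. So the scale search and $d^{O(1)}$ further calls give an $O(d/\log d)$-approximation for every such instance of (P3). A ratio of this order was known for the number of unsatisfied linear equations [BK02].

### Classification and Regression

Suppose that $f_i(u)=\ell_i(a_i\cdot u)$, where the sublevel sets of each $\ell_i$ are closed intervals, possibly empty or unbounded. Assume that the values of $\ell_i$ and the endpoints of these intervals can be computed in constant time. Let $g$ be $0$, or half the squared norm of some of the coordinates.

Then (P4) is a convex quadratic program with $d$ variables and at most $2m$ linear constraints. Order points lexicographically by $(g(u),\|u\|)$. The points that precede a given one form a convex set. So, by the argument of Lemma 1.1, (P4) is an LP-type problem of combinatorial dimension at most $d+1$, infeasible cases included. Clarkson's algorithm [Cla95, GW96] solves it with an expected $d^{O(1)}m$ arithmetic operations and $d^{O(1)}\log m$ subproblems of $O(d^2)$ constraints each. In particular, a call takes expected time $O(m)$ for fixed $d$.

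Our theorems thus cover the following problems, with no assumption on the distribution or the position of the examples.

1. *SVM with any penalty.* Theorem 3.3 approximates (P2) within $1+\epsilon$, with $d=n+1$, whenever its optimum is positive and finite.

2. *Maximal margin with $k$ outliers.* Use Theorem 3.1 with the counting penalty and $b=k\ge1$. It solves $O(\sqrt n\,(1+1/\epsilon)^{n+1})$ hard margin problems on random subsets of the examples. Suppose that the examples become separable when some $k$ of them are discarded. Then, with probability at least $7/8$, the algorithm discards at most $(1+\epsilon)k$ examples and attains at least the best margin possible with $k$ discarded. For fixed $n$ and $\epsilon\le1$, the expected time is $O(m/\epsilon^{n+1})$, independently of $k$.

3. *Fewest misclassified examples.* Use the counting penalty and $g=0$. An example with zero slack is classified correctly. Conversely, scaling $(w,\theta)$ gives zero slack to all examples strictly on the correct side. So OPT is the least number of errors. If it is not zero, it lies between $1$ and $m$, and the last term of (1) is $O(\log\log m)$.

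4. *Robust regression and single neurons.* With $g=0$ and real targets $y_i$, Theorem 3.3 applies to $\sum_ip(|u\cdot x_i-y_i|)$ for every penalty $p$. This includes the Tukey, Cauchy, and truncated square losses. It also applies to $\sum_ip(|\sigma(u\cdot x_i)-y_i|)$ for every continuous monotone activation $\sigma$, such as the ReLU or the sigmoid. As before, the optimum must be positive and finite.

### A Matching Lower Bound

Our trials learn nothing from one another, and one might hope to do better by adaptive reweighting, as in Clarkson's algorithm. We show that this can save at most a polynomial factor in $d$ in the main term of (1).

A *query* either solves (P4) for allowances chosen by the algorithm, or evaluates all the losses at a point chosen by the algorithm. The algorithm may be adaptive and randomized, and its other computation is free. The proof hides a random subset of the constraints, as in oracle lower bounds for matroids [JK82].

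**Theorem 3.4.** Let $d\ge2$ and $\epsilon>0$, and let $m$ be sufficiently large. There is a distribution on instances of (P3) with $g=0$, losses taking values in $\{0,1\}$, and a known value $\mathrm{OPT}>0$, for which the following holds. Any algorithm that accesses the losses by at most $q$ queries returns a $(1+\epsilon)$-approximate solution with probability at most $2q\,(1+1/\epsilon)^{-d}$.

**Proof.** Put $k=\lfloor(m-d)/(1+\epsilon)\rfloor$. Take $m$ so large that $k\ge1$ and
$$\left(\frac{m-k}m\right)^d\le2\left(\frac\epsilon{1+\epsilon}\right)^d.\tag{10}$$

Let $D$ be the closed ball of radius $1/2$ about the origin of $\mathbb{R}^{d-1}$. Choose hyperplanes $H_1,\dots,H_m$ of $\mathbb{R}^{d-1}$ such that any $d-1$ of them have a common point in $D$ and no $d$ of them meet. A generic arrangement, suitably shrunk, has this property. Put $A_i=(H_i\cap D)\times\{1\}\subseteq\mathbb{R}^d$, and call the last coordinate the *height*.

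Choose $v$ uniformly from $D$, and let $u^*=(v,2)$. Independently, choose a set $S$ of $m-k$ indices uniformly at random. Define
$$C_i=\mathrm{conv}(A_i\cup\{u^*\})\ \text{ for }i\in S,\qquad C_i=A_i\ \text{ for }i\notin S.$$
Let $f_i$ be $0$ on $C_i$ and $1$ elsewhere.

We have $F(u^*)=k$. If $u\ne u^*$ lies in $C_i$, then its central projection from $u^*$ to height 1 lies in $A_i$. Hence such a point $u$ lies in at most $d-1$ of the sets, and $F(u)\ge m-d+1>(1+\epsilon)k$. So $\mathrm{OPT}=k$, and $u^*$ is the only acceptable output.

We compare this instance with the *blank* instance, in which $C_i=A_i$ for all $i$. Consider first a fixed query to (P4). Let $G=\{i:t_i<1\}$, so that $K(t)=\bigcap_{i\in G}C_i$. If $G$ is empty, the two instances give the same answer. Otherwise put $A_G=\bigcap_{i\in G}A_i$.

- If $G\not\subseteq S$, then $K(t)$ lies at height 1 and equals $A_G$. The answers agree.
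- If $G\subseteq S$ and $|G|\le d-1$, then $A_G\neq\emptyset$, and central projection shows that $K(t)=\mathrm{conv}(A_G\cup\{u^*\})$. Let $a$ be the point of least norm in $A_G$. Then $a\cdot(a'-a)\ge0$ for all $a'\in A_G$, and
$$a\cdot(u^*-a)\ge(2-\tfrac14)-(1+\tfrac14)>0.$$
So $a$ is also the point of least norm in $K(t)$, and the answers agree.

Thus the answers can differ only if $G\subseteq S$ and $|G|\ge d$. This has probability at most $((m-k)/m)^d$.

Consider next an evaluation at a fixed point $u$. The answers can differ only if $u=(1-s)a+su^*$ for some $i$, some $a\in A_i$, and some $s\in(0,1]$. The height of $u$ determines $s$. Hence $v$ must lie in one of $m$ fixed affine subspaces of dimension at most $d-2$, which has probability zero.

Finally, fix the algorithm's random choices and run it on the blank instance. This determines at most $q$ queries and one output, and that output equals $u^*$ with probability zero. On the random instance, the run is the same unless one of these queries receives a different answer. The union bound and (10) give the stated probability, and averaging over the algorithm's random choices completes the proof. □

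Success probability $3/4$ therefore requires $q\ge\frac38(1+1/\epsilon)^d$. A bound of the same order holds for the expected number of queries, since an algorithm stopped at four times that number still succeeds with probability at least $1/2$. So both the base $1+1/\epsilon$ and the exponent $d$ in (1) are best possible in this model.

The lower bound does not apply to algorithms that inspect the coordinates of explicitly given examples. Whether such algorithms can achieve a smaller base for (P2) is left open.
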